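# The accuracy limit of large degree expansions for graph Laplacian spectra

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Laplacian eigenvalue distribution of a large Erdős–Rényi graph of mean degree $c$ approaches a universal curve $p(x)$, with $x=(\lambda-c)/\sqrt c$, as $c$ grows. Akara-pipattana and Evnin proposed correcting this curve in powers of $1/\sqrt c$. We determine how accurate this can be made for the integrated density, with the graph size sent to infinity first and $x$ bounded. The expansion exists to all orders. Truncated at a suitable order proportional to $c$, it misses an oscillation of size $c^{-1/2}e^{-2\pi^2p(x)\sqrt c}$, whose prefactor and phase we compute. No resummation that is bounded and analytic in a sector around the positive $c$-axis reduces this error.

With bounded i.i.d. edge weights, the attainable accuracy depends on the arithmetic of the weights. For $k\ge2$ generic positive values it is $\exp(-c^{k/(k+1)+o(1)})$. We construct weights for which it is $\exp(-c^{\alpha+o(1)})$, for every $1/2<\alpha<1$.

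## 1 Introduction

Graph Laplacians govern diffusion and vibrations on networks, and their spectra on sparse random graphs are rarely available in closed form. A standard remedy is to expand around the limit of large mean degree. Our motivation comes from [1], where the first step of such an expansion was taken. We ask how much can be gained by continuing it.

Connect each pair of $N$ vertices independently with probability $c/N$. Give the edges i.i.d. real weights with a fixed law satisfying
$$0<|w|\le W,\qquad \langle w^2\rangle=1,\tag{1.1}$$
where angular brackets denote averages. The Laplacian is $\mathbf L=\sum_{\rm edges}w_{ij}(e_i-e_j)(e_i-e_j)^T$, and $w=1$ gives the ordinary graph Laplacian. As $N\to\infty$, the empirical distribution of the rescaled eigenvalues $(\lambda-c\langle w\rangle)/\sqrt c$ has a deterministic limit [2, 3, 4]. We write $\mathcal N_c(x)$ for its distribution function, since the limit can have atoms.

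At large $c$ one recovers Fyodorov's curve $p(x)$ for dense zero-row-sum matrices [5], the free convolution of a Gaussian and a semicircle [6]. Convergence is proved in [4, 7]. For $c$ at least a power of $N$, Huang and Landon [8] obtained a bulk estimate with error essentially $c^{-1/2}$. Akara-pipattana and Evnin [1] derived a $1/\sqrt c$ correction heuristically from an integral equation, versions of which appear in [9, 2], and later solved that equation numerically [10]. For adjacency matrices, there are rigorous large degree results on the first correction to the moments [11] and on the absolutely continuous spectrum [12].

We shall prove that, for bounded $x$, there is an expansion
$$\mathcal N_c(x)\sim\sum_{j\ge0}P_j(x)\,c^{-j/2},$$
whose terms decrease to size $e^{-\kappa c}$ or less. Along the way we find a term missing from the first correction in [1]. The true error can be far larger than the smallest term. For $w=1$, it oscillates with amplitude
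$$\mathrm{const}(x)\;c^{-1/2}\,e^{-2\pi^2p(x)\sqrt c},\tag{1.2}$$
and no resummation that is bounded and analytic in a sector around the positive $c$-axis can remove it (Theorem 2). The Fyodorov curve thus sets the accuracy limit of its own corrections.

For general weights, the exponent in (1.2) is replaced by
$$\mathcal E(c,x)=\min_{\rho\ge1/W}\big[cD(\rho)+\pi p(x)\sqrt c\,\rho\big],\qquad D(\rho)\equiv\langle1-\cos\rho w\rangle .\tag{1.3}$$
Whenever $\mathcal E=o(c)$, the error is at most $e^{-(1-o(1))\mathcal E}$ (Theorem 1). If the running minimum of $D$ decays as a power law, this bound is attained in every interval of $x$. If also $\langle w\rangle\ne0$, such resummations do not improve it (Theorem 3). Every exponent between $1/2$ and $1$ then occurs in the growth of $\mathcal E$ with $c$.

The mechanism has classical relatives. Returns of a characteristic function to modulus near 1 spoil Edgeworth expansions for lattice variables [13] and for variables with finitely many values [14], though there the error is a power law. A competition like (1.3) between small divisors and exponential damping governs separatrix splitting under quasiperiodic forcing [15]. Peaks caused by integer degrees in the tails of Laplacian spectra are known from the approximation schemes of [16, 17].

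Sections 2 and 3 construct the expansion, and section 4 isolates what it misses. We then treat ordinary and weighted Laplacians in turn.

## 2 The integral equation

We fix the law of $w$ and a number $R>0$, and take $|x|\le R$. The positive constants $C$ and $\kappa$ depend only on these data and may change from line to line. The degree $c$ is always large, and all estimates are uniform in $x$. We write $\epsilon=c^{-1/2}$ and $\zeta=x+i\eta$.

### 2.1 The limiting curve

Introduce the entire function
$$\gamma(\omega)=i\int_0^\infty e^{-s^2/2+is\omega}\,ds .$$
For $\operatorname{Im}\omega>0$ it equals $\langle(Z-\omega)^{-1}\rangle$, with $Z$ a standard Gaussian. On the closed upper half-plane, $|\gamma|<2$ and $\operatorname{Im}\gamma>0$. On the open half-plane, $|\gamma'|<\int_0^\infty se^{-s^2/2}ds=1$.

For $\operatorname{Im}\zeta\ge0$, the equation
$$m=\gamma(\omega),\qquad \omega=\zeta+m\tag{2.1}$$
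therefore has exactly one solution with $\operatorname{Im}m\ge0$. Existence follows from Brouwer's theorem on a half-disc, and uniqueness from $|\gamma'|<1$. This solution is the Stieltjes transform of $p$ (see [8, section 2.2]), so $\pi p(x)=\operatorname{Im}\omega(x)>0$.

The map $\omega\mapsto\omega-\gamma(\omega)$ is injective on the upper half-plane. Its inverse $\omega(\zeta)$ is thus holomorphic in a neighborhood of the closed upper half-plane, and
$$\omega'=\frac1{1-\gamma'},\qquad \operatorname{Re}\omega'>\frac12,\qquad \operatorname{Im}\omega(x+i\eta)\ge\pi p(x)+\frac\eta2\quad(\eta\ge0).\tag{2.2}$$
Here and below, $\gamma$ and its derivatives are evaluated at $\omega(\zeta)$. Being analytic, positive and integrable, $p$ is not constant on any interval.

We fix an open half-strip $\Omega$ containing $\{|x|\le R,\ \eta\ge0\}$, and a constant $b>0$, such that $\operatorname{Im}\omega\ge2b$ on $\Omega$.

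### 2.2 From resolvents to a Bessel kernel

Our starting point is the standard resolvent recursion [3], in the form given in [4, Theorems 2.3 and 2.4] with the opposite sign of $\mathbf L$. The Stieltjes transform of the limiting eigenvalue distribution is $\langle G(z)\rangle$, where $G$ is the Stieltjes transform of a random probability measure and
$$\frac1{G(z)}\overset d=-z+\sum_{j=1}^{\mathrm{Poi}(c)}\frac{w_j}{1+w_jG_j(z)} .$$
The $G_j$ are copies of $G$, and all variables on the right are independent.

Put $X=\epsilon/G(c\langle w\rangle+\sqrt c\,\zeta)$ and $\Gamma=1/(X+\epsilon w)$, with $w$ independent of $X$. Then $\operatorname{Im}X\le-\eta$, and
$$X\overset d=-\zeta+\epsilon\Big(\sum_jw_j-c\langle w\rangle\Big)-\frac1c\sum_jw_j^2\Gamma_j .\tag{2.3}$$
Let $\phi(t)=\langle e^{-itX}\rangle$ for $t\ge0$. The Stieltjes transform of $d\mathcal N_c$ is
$$S(\zeta)=\langle1/X\rangle=i\int_0^\infty\phi(s)\,ds .$$
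Averaging over the Poisson sum gives
$$\phi(t)=e^{Q(t)+it(\zeta+u(t))},\qquad Q(t)=\epsilon^{-2}\langle e^{-i\epsilon tw}-1+i\epsilon tw\rangle,\tag{2.4}$$
where
$$u(t)=\frac c{it}\big\langle e^{-i\epsilon tw}\big(e^{itw^2\Gamma/c}-1\big)\big\rangle,\qquad u(0)=\langle w^2\Gamma\rangle.\tag{2.5}$$

Expand the last exponential and use $n!\,\Gamma^{n+1}=i^{n+1}\int_0^\infty s^ne^{-is(X+\epsilon w)}ds$. Everything converges absolutely, and
$$u(t)=i\int_0^\infty K(t,s)\phi(s)\,ds,\qquad K(t,s)=\big\langle w^2e^{-i\epsilon(t+s)w}B(\epsilon^2w^2ts)\big\rangle,\tag{2.6}$$
with
$$B(y)=\frac{J_1(2\sqrt y)}{\sqrt y}=\frac2\pi\int_{-1}^1\cos(2v\sqrt y)\sqrt{1-v^2}\,dv .$$
Up to rescaling and conjugation, (2.6) is the saddle point equation of [1]. The integral formula for $B$ gives
$$|B(y)|\le e^{2|\operatorname{Im}\sqrt y|},\qquad |B(y)-1|\le|y|\,e^{2|\operatorname{Im}\sqrt y|},\tag{2.7}$$
and $B(y)=1-y/2+O(y^2)$ for $y\ge0$. In particular, $|K|\le1$ for $t,s\ge0$.

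### 2.3 Approaching the real axis

We need to control $\phi$ at exponentially small $\eta$. We use continuity in $\eta$, as is customary in proofs of local laws.

Let $Y=-\operatorname{Im}X$. By (2.3),
$$|\phi(t)|\le\langle e^{-tY}\rangle=e^{-H(t)},\qquad H(t)=\eta t+c\big\langle1-e^{-tw^2\operatorname{Im}\Gamma/c}\big\rangle .$$
The function $H$ is increasing and concave, with $H(0)=0$. By compactness we can choose $0<\beta\le1/2$ so that
$$\eta+\big\langle1-e^{-w^2\operatorname{Im}(Z-\omega)^{-1}}\big\rangle\ge2\beta\qquad(|x|\le R,\ \eta\ge0).\tag{2.8}$$
Set $\eta_c=e^{-\beta c/4}$ and $\Omega_c=\{|x|\le R,\ \eta\ge\eta_c\}$. Call $\zeta\in\Omega_c$ *good* if $H(c)\ge\beta c$. All points with $\eta\ge1$ are good.

At a good point, $H(t)\ge\beta t$ for $t\le c$, and $H(t)\ge\frac34\beta c+\frac14\eta t$ for $t\ge c$. Hence
$$|\phi(t)|\le e^{-\beta t}\quad(t\le c),\qquad \int_c^\infty|\phi|\le4e^{-\beta c/2-\eta c/4},\qquad |u|,\,|S|\le C.\tag{2.9}$$
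Likewise, $\langle|\Gamma|^2\rangle\le\langle Y^{-2}\rangle=\int_0^\infty te^{-H(t)}dt\le C$.

In (2.5), use $|e^{iy}-1-iy|\le|y|^2/2$ for $\operatorname{Im}y\ge0$, and then Cauchy–Schwarz with $\langle|e^{-i\rho w}-1|^2\rangle=2D(\rho)$. This yields
$$|u(t)-u(0)|\le C\big(\sqrt{D(\epsilon t)}+t/c\big).\tag{2.10}$$

Now take a sequence $c\to\infty$ and good points converging to some $\zeta_*$. Along a subsequence, $u(0)\to m_*$ with $\operatorname{Im}m_*\ge0$, and (2.10) gives $u(t)\to m_*$ for each $t$. By (2.9) we may pass to the limit in (2.6) at $t=0$, obtaining $m_*=\gamma(\zeta_*+m_*)$. Thus $m_*=m(\zeta_*)$.

The term $c^{-1}\sum_jw_j^2\Gamma_j$ in (2.3) has mean $u(0)$ and variance $O(1/c)$. By the central limit theorem, $X\to Z-\omega(\zeta_*)$ in law. Then (2.8) implies $\liminf H(c)/c\ge2\beta$.

Consequently, at large $c$, no point of $\Omega_c$ with $\eta\le1$ has $H(c)=\beta c$. Since $H(c)$ is continuous in $\zeta$, every point of $\Omega_c$ is good. Using also $|u(0)|,|m|\le1/\eta$ at large $\eta$, we conclude that (2.9) and (2.10) hold throughout $\Omega_c$, and that
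$$\sup_{\Omega_c}|u(0)-m|\to0.\tag{2.11}$$

## 3 The expansion to all orders

### 3.1 A truncated equation

The power series comes from the region $s\ll\sqrt c$ of (2.6). To extract it, we cut the integral at $T$ and temporarily treat $\epsilon$ in $Q$ and $K$ as a complex parameter:
$$v(t)=i\int_0^TK(t,s)\,e^{Q(s)+is(\zeta+v(s))}ds,\qquad T\ge T_0,\quad|\epsilon|\le r/T,\quad\zeta\in\Omega.\tag{3.1}$$
Here $r\le1/W$ is a small constant and $T_0$ is a large integer.

For $t,s\in[0,T]$, we have $|K-1|\le Cr$ and $|Q(s)+s^2/2|\le Crs^2\le s^2/4$. On the ball $\|v-m\|\le b$ of $C[0,T]$, we have $\operatorname{Im}(\zeta+v)\ge\frac12\operatorname{Im}\omega\ge b$. The right-hand side of (3.1) therefore has Lipschitz constant at most
$$(1+Cr)\int_0^\infty s\,e^{-(1/2-Cr)s^2-bs}ds\le q<1,$$
with $q$ independent of $r$ once $r$ is small. It moves the constant function $m$ by $O(r+e^{-T_0^2/4})$, which we make smaller than $(1-q)b$.

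There is thus a unique solution $u_T$ in the ball. As a uniform limit of iterates, it is holomorphic in $\epsilon$ and $\zeta$. Any $v$ in the ball solving (3.1) up to an error $\Delta$ satisfies
$$\|v-u_T\|\le\Delta/(1-q).\tag{3.2}$$
Put $\phi_T(s)=e^{Q(s)+is(\zeta+u_T(s))}$ and $S_T=i\int_0^T\phi_T$. Note that $|\phi_T(s)|\le e^{-s^2/4-s\operatorname{Im}\omega/2}$ on $[0,T]$.

We now obtain coefficient bounds from exponentially close analytic functions, in the spirit of the Ramis–Sibuya theorem. For $T\le T'$ and $|\epsilon|\le r/T'$, applying (3.2) to $u_{T'}$ gives
$$|S_{T'}-S_T|+|u_{T'}(0)-u_T(0)|\le Ce^{-T^2/4-\eta}.\tag{3.3}$$
Let $F_{T_0}=S_{T_0}-m$, and $F_l=S_l-S_{l-1}$ for integers $l>T_0$. Both $S_{T_0}$ and $m$ equal $-1/\zeta+O(\eta^{-2})$ at large $\eta$. Hence
$$|F_l|\le f_l\equiv\frac{Ce^{-l^2/5}}{1+\eta^2}\qquad\text{for }|\epsilon|\le r/l .$$

The $j$th Taylor coefficient of $F_l$ in $\epsilon$ is at most $f_l(l/r)^j$ in modulus. Let $m_j(\zeta)$ be the sum of these coefficients over $l$. The sum vanishes for $j=0$, since $S_T\to m$ at $\epsilon=0$. For $j\ge1$, it satisfies $|m_j|\le(Cj)^{j/2}/(1+\eta^2)$.

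From now on, $\epsilon=c^{-1/2}$ and $T=r\sqrt c$. For $l\le T$, the Schwarz lemma bounds the Taylor remainder of $F_l$ after $n$ terms by $(n+1)f_l(\epsilon l/r)^n$. For $l>T$, the same expression bounds the sum of the first $n$ terms. Summing over $l$, and using (3.3) between $\lfloor T\rfloor$ and $T$, we obtain
$$\Big|S_T-m-\sum_{1\le j<n}m_j\epsilon^j\Big|\le\frac{(Cn/c)^{n/2}+e^{-\kappa c}}{1+\eta^2}\qquad(n\ge1).\tag{3.4}$$
The same argument gives $u_T(0)=m+\epsilon\mu+O(\epsilon^2)$ for a bounded function $\mu(\zeta)$.

The coefficients of the distribution function will be
$$P_0(x)=\int_{-\infty}^xp,\qquad P_j(x)=-\frac1\pi\int_0^\infty\operatorname{Re}m_j(x+i\eta)\,d\eta,\qquad|P_j|\le(Cj)^{j/2}\quad(j\ge1).\tag{3.5}$$

### 3.2 The first correction

Write $w_3=\langle w^3\rangle$. For $t,s\ge0$, we have $K=1-i\epsilon w_3(t+s)+O(\epsilon^2(t+s)^2)$. On $[0,T]$, equation (3.1) then gives
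$$u_T(t)=m+\epsilon(\mu-iw_3tm)+O(\epsilon^2(1+t^2)),$$
and consequently
$$\phi_T(s)=e^{-s^2/2+is\omega}\Big[1+\epsilon\Big(is\mu+w_3s^2m+\frac{iw_3s^3}6\Big)\Big]+O\big(\epsilon^2(1+s^6)e^{-s^2/4}\big).\tag{3.6}$$
Integrating against $1$ and against $K(0,s)$ yields $m_1=\mu\gamma'-w_3(\gamma\gamma''+\gamma'''/6)$ and $\mu=m_1-w_3\gamma'$. Therefore
$$\mu=-w_3\,\frac{\gamma'+\gamma\gamma''+\gamma'''/6}{1-\gamma'},\qquad m_1=-w_3\frac d{d\zeta}\Big(\gamma\gamma'+\frac{\gamma''}6\Big),\qquad P_1=-\frac{w_3}\pi\operatorname{Im}\Big(\gamma\gamma'+\frac{\gamma''}6\Big).\tag{3.7}$$

For $w=1$, this differs from section 4 of [1]. There the density is read off at a shifted argument, which in our notation replaces $S(\zeta)$ by $u(0)$ evaluated at $\zeta+\epsilon$. The resulting coefficient is $\mu+m'=m_1+\gamma'^2/(1-\gamma')$.

The third moment provides an independent check. With $d_j$ the vertex degrees, as $N\to\infty$,
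$$\langle(\mathbf L-c)^3_{11}\rangle\to\Big\langle(d_1-c)^3+2d_1(d_1-c)+\sum_{j\sim1}(d_j-c)\Big\rangle=4c .$$
This agrees with $m_1\sim-4\zeta^{-4}$, whereas the shifted prescription gives $3c$.

### 3.3 The remainder

Let $\zeta\in\Omega_c$. Since $\sqrt{D(\rho)}\le\rho$, (2.10) and (2.11) place $u|_{[0,T]}$ in the ball of section 3.1, provided $r$ was chosen small enough. By (3.2),
$$\|u-u_T\|+|S-S_T|\le C\Delta,\qquad\Delta\equiv\int_T^\infty|\phi| .\tag{3.8}$$

To pass to the distribution function, use
$$\frac12-\frac1\pi\int_{\eta_c}^\infty\operatorname{Re}S(x+i\eta)\,d\eta=\int\Big(\frac12+\frac1\pi\arctan\frac{x-y}{\eta_c}\Big)d\mathcal N_c(y)=\mathcal N_c(x)+O(\sqrt{\eta_c}).$$
The last step holds because $|S(x+i\sqrt{\eta_c})|\le C$ bounds the mass within distance $\sqrt{\eta_c}$ of $x$ by $C\sqrt{\eta_c}$. Together with (3.4), this gives
$$\mathcal N_c(x)-\sum_{j<n}P_jc^{-j/2}=-\frac1\pi\operatorname{Re}\int_{\eta_c}^\infty(S-S_T)\,d\eta+O\big((Cn/c)^{n/2}+e^{-\kappa c}\big).\tag{3.9}$$
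Fix $\kappa_1>0$ with $C\kappa_1\le1/4$ for the constants in (3.5) and (3.9), and define
$$\mathcal R_c(x)=\mathcal N_c(x)-\sum_{j<\kappa_1c}P_j(x)\,c^{-j/2}.\tag{3.10}$$
At this order, the last term of (3.9) is $O(e^{-\kappa c})$.

It remains to estimate $\Delta$. Put
$$V(t)=cD(\epsilon t)+\pi p(x)\,t,$$
so that $\mathcal E=\min_{t\ge\sqrt c/W}V(t)$. On $[T,\sqrt c/W]$ we have $V\ge t^2/3\ge\kappa c$. By (2.2) and (2.4),
$$|\phi(t)|\le e^{-V(t)-\eta t/2+t|u(t)-m|}.\tag{3.11}$$
Since $|u-m|\le C$, a weighted geometric mean of (3.11) and the first bound in (2.9) gives a constant $0<\kappa_0\le1/2$ with
$$|\phi(t)|\le e^{-\kappa_0(V(t)+\eta t)}\qquad(t\le c).\tag{3.12}$$
Thus $\Delta\le e^{-\kappa\sqrt c-\eta}$ in all cases. Under Cramér's condition $\inf_{\rho\ge1/W}D>0$, it follows that $\Delta\le e^{-\kappa c-\eta}$.

Suppose instead that this infimum is zero, and call such weights *recurrent*. Then $\kappa\sqrt c\le\mathcal E=o(c)$. Introduce the scales
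$$E=\mathcal E(c,0),\qquad\theta=\sqrt{E/c}\to0 .$$
The exponent $\mathcal E(c,x)$ is comparable to $E$ for $|x|\le R$. Also $\theta E\ge\kappa\sqrt E\ge\kappa c^{1/4}$, so powers of $c$ can be absorbed in $e^{C\theta E}$. Fix a constant $M$ with $\kappa_0ME\ge2\mathcal E(c,x)$ for all $|x|\le R$.

Let $T\le t\le c$. If $V(t)>ME$, then (3.12) gives $|\phi|\le e^{-2\mathcal E-\kappa_0\eta t}$. If $V(t)\le ME$, then $t\le CE$ and $D(\epsilon t)\le M\theta^2$. Since (3.8) gives $u(0)=m+O(\epsilon)$, (2.10) shows that $t|u(t)-m|\le C\theta E$, and we use (3.11). In both cases,
$$|\phi(t)|\le e^{-\mathcal E+C\theta E-\kappa_0\eta t},\qquad\text{and hence}\qquad\Delta\le e^{-\mathcal E+C\theta E-\eta}.\tag{3.13}$$
Inserting these bounds into (3.8) and (3.9) proves our first result.

**Theorem 1.** *For weights satisfying (1.1), large $c$, $|x|\le R$ and all $n\ge1$,*
$$\Big|\mathcal N_c(x)-\sum_{j<n}P_j(x)c^{-j/2}\Big|\le(Cn/c)^{n/2}+e^{-\kappa\sqrt c},$$
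*with $P_1$ given by (3.7). Under Cramér's condition, $|\mathcal R_c(x)|\le e^{-\kappa c}$. For recurrent weights, $|\mathcal R_c(x)|\le e^{-(1-o(1))\mathcal E(c,x)}$.*

By uniqueness of asymptotic expansions, the $P_j$ do not depend on our auxiliary choices.

## 4 Beyond all orders

From here on the weights are recurrent. The function $\phi$ first decays like a Gaussian, and then revives wherever $D(\epsilon t)$ is nearly zero. To obtain lower bounds, we must evaluate these revivals together with their feedback on the nonlinear equation (2.6).

### 4.1 Revivals and linear response

Call $t_*$ a *revival* if it is a local minimum of $D(\epsilon t)$ with $0<t_*\le ME/b$ and $cD(\epsilon t_*)\le ME$. Its *window* is the interval $|t-t_*|\le2\sqrt{ME}$. Three properties follow from elementary facts about $D$.

* Since $D'>0$ on $(0,\pi/W)$, we have $t_*\ge\pi\sqrt c/W$. All windows therefore lie in $[T,c]$.
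* Since $D''\ge1-W^2D$, we have $D''\ge1/2$ wherever $D\le1/(2W^2)$. Between two revivals, $D$ must exceed this level. As $|D'|\le1$, revivals are at least $\kappa\sqrt c$ apart, and their windows are disjoint.
* If $t\ge T$ and $V(t)\le ME$, follow $D$ downhill to a local minimum $t_*$. Convexity gives $(t-t_*)^2/4\le cD(\epsilon t)\le ME$. Thus $t_*$ is a revival whose window contains $t$.

Applying the last property to the minimizer of $V$ gives
$$\min_{t_*}V(t_*)=\mathcal E+O(\sqrt E).\tag{4.1}$$

Extend $u_T(t)$, and with it $\phi_T(t)$, to all complex $t$ using the right-hand side of (3.1). For $\zeta\in\Omega_c$, subtracting (3.1) from (2.6) gives $|u(t)-u_T(t)|\le C\Delta$ for all $t\ge0$. Hence $\phi_T=\phi\,(1+O(c\Delta))$ on $[T,c]$, while on $[0,T]$,
$$\phi-\phi_T=is(u-u_T)\phi_T+O(\Delta^2s^2e^{-s^2/4}).$$

Define an operator and a functional on $C[0,T]$ by
$$(\mathcal Mv)(t)=-\int_0^TK(t,s)\,s\,\phi_T(s)v(s)\,ds,\qquad\mathcal Fv=-\int_0^Ts\,\phi_T(s)v(s)\,ds .$$
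We have $\|\mathcal M\|\le q$. Up to errors $O(c\Delta^2+e^{-\kappa c-\eta})$,
$$(1-\mathcal M)(u-u_T)=i\int_T^cK(\cdot,s)\phi_T(s)\,ds,\qquad S-S_T=\mathcal F(u-u_T)+i\int_T^c\phi_T .$$
Outside the windows, $V>ME$ and (3.12) applies. Eliminating $u-u_T$, we get
$$S-S_T=\sum_{t_*}I_{t_*}(\zeta)+O(e^{-3\mathcal E/2-\eta}),\qquad I_{t_*}=i\int_{\rm window}A(s)\phi_T(s)\,ds,\tag{4.2}$$
where
$$A(s)=1+\mathcal F(1-\mathcal M)^{-1}K(\cdot,s)$$
is entire in $s$ and bounded for $s\ge0$.

The integrals $I_{t_*}$ involve only the truncated equation. They are therefore holomorphic throughout $\Omega$, including across the real axis. For a given local minimum $\epsilon t_*$ of $D$, they are also continuous in $c$.

### 4.2 The contribution of one revival

Let $\zeta\in\Omega$ with $\eta<2$, and let $s=t_*+\tau$ with complex $|\tau|\le4\sqrt{ME}$. Then $|\epsilon\tau|\le C\theta$ and $\langle|e^{-i\epsilon sw}-1|\rangle\le C\theta$.

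For $0\le t\le T$, the argument $y=\epsilon^2w^2ts$ of $B$ satisfies $|y|\le C\theta^2t$. Since $\operatorname{Re}s\ge t$, it also satisfies $|\operatorname{Im}\sqrt y|\le\epsilon W|\tau|$. Thus (2.7) gives
$$|K(t,s)-1|\le C\theta(1+t).$$
As $K$ is symmetric, $u_T(s)=S_T+O(\theta)=m+O(\theta)$.

Next, (3.6) gives $\mathcal F1=\gamma'+O(\epsilon)$ and $\mathcal M1=\gamma'+O(\epsilon(1+t))$. Viewing $\omega'$ as a constant function, we can write $K(\cdot,s)=(1-\mathcal M)\omega'+h$ with $|h(t)|\le C\theta(1+t)$. The Gaussian decay of $\phi_T$ makes both $\mathcal Fh$ and $\|\mathcal Mh\|$ of order $\theta$. Since $(1-\mathcal M)^{-1}h=h+(1-\mathcal M)^{-1}\mathcal Mh$, we find
$$A(s)=1+\omega'\gamma'+O(\theta)=\omega'+O(\theta).\tag{4.3}$$

Because $D'(\epsilon t_*)=0$, we have $Q'(t_*)=i\sqrt c\,\langle w(1-\cos\epsilon t_*w)\rangle=O(\theta\sqrt E)$. Also $Q''(s)=-1+O(\theta)$. Setting $\Lambda=4ME$ and $\tau=\sqrt\Lambda\,\sigma$, we arrive at
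$$I_{t_*}=i\omega'\,e^{Q(t_*)+it_*\omega}\sqrt\Lambda\int_{-1}^1e^{\Lambda g(\sigma)}d\sigma,\qquad g(\sigma)=-\frac{\sigma^2}2+O(\theta),$$
with $g$ holomorphic for $|\sigma|\le2$.

By Cauchy's estimates and Rouché's theorem, $g$ has a unique critical point $\sigma_0$ in the unit disc. It is simple, $\sigma_0=O(\theta)$, and $g''=-1+O(\theta)$ for $|\sigma|\le3/2$. Move the contour to $\sigma_0+[-1,1]$. The connecting segments contribute $O(e^{-\Lambda/3})$, and along the new contour
$$g(\sigma_0+y)=g(\sigma_0)-\tfrac12y^2(1+O(\theta)).$$
The integral is therefore $\sqrt{2\pi/\Lambda}\,e^{\Lambda g(\sigma_0)}(1+o(1))$, with $g(\sigma_0)=O(\theta)$. In particular it does not vanish, and
$$I_{t_*}=e^\Psi,\qquad\Psi=Q(t_*)+it_*\omega+O(\theta E),\qquad|I_{t_*}(x)|=e^{-V(t_*)+O(\theta E)}.\tag{4.4}$$
Here $\Psi$ is holomorphic in $\zeta$ and continuous in $c$. Cauchy's estimate gives $\Psi'=it_*\omega'+O(\theta E)$ for $|x|\le R$ and $0\le\eta\le1$.

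In both of our applications, the first revival $t_1$ will satisfy
$$t_1/(\theta E)\to\infty.\tag{4.5}$$
Then $\partial_\eta\Psi=-t_*(\omega'+o(1))$ has real part at most $-t_*/3$. Rescaling $\eta$ by $t_*$ and using dominated convergence, we get
$$\int_0^1I_{t_*}(x+i\eta)\,d\eta=\frac{I_{t_*}(x)}{t_*\omega'(x)}\,(1+o(1)).$$
Insert (4.2) into (3.9). The range $\eta\ge1$ is bounded by (3.13), and adding the range $\eta\le\eta_c$ costs $O(e^{-\kappa c})$. Since $t_1\le CE$, we obtain, under (4.5),
$$\mathcal R_c(x)=-\frac1\pi\operatorname{Re}\sum_{t_*}\frac{I_{t_*}(x)}{t_*\omega'(x)}(1+o(1))+O(e^{-\mathcal E-\kappa t_1}).\tag{4.6}$$
By (4.1), (4.4) and (4.5), the last error is negligible compared with the modulus of the largest term.

### 4.3 Resummations

One might hope to recover (4.6) by resumming the series. To exclude this, we allow a broad class of approximations.

Fix $0<\delta\le1/2$. A *smooth approximant near $c_0$* is any function $\Phi(c)$ that is holomorphic in $|c-c_0|<\delta c_0$ and bounded there by $e^{\sqrt{c_0}}$. It may depend on $x$ and $c_0$ in any way. By (3.5), the class includes all truncations of the series of order at most $\kappa_1c_0$. For suitable $\delta$ and large $c_0$, it also includes any function that is bounded and holomorphic at large $|c|$ in a sector around the positive axis.

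Let $\Sigma(c)=\sum_{j<\kappa_1c_0}P_jc^{-j/2}$, and let $\ell=c_0^\nu$ with $1/2<\nu<1$. On the real interval $|c-c_0|\le\ell$, (3.5) gives $\mathcal N_c-\Sigma=\mathcal R_c+O(e^{-\kappa c_0})$. On the same interval, $\Phi-\Sigma$ differs from its Taylor polynomial of degree $\lfloor\ell\rfloor$ by at most $Ce^{\sqrt{c_0}}(\ell/\delta c_0)^\ell\le e^{-\ell}$. Hence
$$\mathcal N_c(x)-\operatorname{Re}\Phi(c)=\mathcal R_c(x)-\Pi(c)+O(e^{-\ell})$$
for a real polynomial $\Pi$ of degree at most $\ell$.

We now use de la Vallée Poussin's alternation argument. Suppose $\mathcal R_c(x)$ alternates in sign at more than $\ell+1$ points of the interval. Then $\Pi$ cannot have the same strict sign at all of them, so at one of these points
$$|\mathcal N_c(x)-\Phi(c)|\ge|\mathcal R_c(x)|-O(e^{-\ell}).\tag{4.7}$$

## 5 Ordinary graph Laplacians

For $w=W=1$, there are boundedly many revivals, located at multiples of $t_1=2\pi\sqrt c$. We have $V(jt_1)=2\pi^2jp(x)\sqrt c$ and $\theta E=O(c^{1/4})$. Thus (4.5) holds, and the first revival dominates (4.6).

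To find its prefactor, take real $\tau=O(c^{1/4})$. For $0\le s\le T$,
$$K(t_1+\tau,s)=e^{-i\epsilon\tau}K(0,s)\big[1-\pi\epsilon s+O\big(\epsilon^2(1+|\tau|)(1+s^2)\big)\big].$$
Integrating against $i\phi_T$ and using (3.6) gives
$$u_T(t_1+\tau)=m+\epsilon(\mu+i\pi\gamma'-i\tau m)+O(\epsilon^2(1+\tau^2)).$$
Also $Q(t_1+\tau)=2\pi ic-\tau^2/2+O(\epsilon|\tau|^3)$. The exponent of $\phi_T(t_1+\tau)$ is therefore
$$2\pi i(c+\sqrt c\,\omega)+2\pi i\mu-2\pi^2\gamma'+\tau(i\omega+2\pi\gamma)-\frac{\tau^2}2+O\big(\epsilon(1+|\tau|^3)\big).$$

The error is $o(1+\tau^2)$ across the window. Dominated convergence and (4.3) yield
$$I_{t_1}(x)=i\sqrt{2\pi}\,\omega'\,e^{2\pi i(c+\sqrt c\,\omega)+\Theta}(1+o(1)),$$
where, by (3.7),
$$\Theta(x)=\frac{(i\omega+2\pi\gamma)^2}2-2\pi^2\gamma'-2\pi i\,\frac{\gamma'+\gamma\gamma''+\gamma'''/6}{1-\gamma'}.\tag{5.1}$$

Substitution into (4.6) gives formula (5.2) below. Its sine has $(4+o(1))\ell$ alternating extrema in $|c-c_0|\le\ell$, so (4.7) with $\nu=2/3$ gives the lower bound in (5.3). The choice $\Phi=\Sigma$ gives the upper bound. We have proved the following.

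**Theorem 2.** *For the ordinary Laplacian, as $c\to\infty$, uniformly for $|x|\le R$,*
$$\mathcal R_c(x)=\mathcal A_c(x)\Big[\sin\big(2\pi c+2\pi\sqrt c\operatorname{Re}\omega(x)+\operatorname{Im}\Theta(x)\big)+o(1)\Big],\tag{5.2}$$
*where*
$$\mathcal A_c(x)=\frac{e^{\operatorname{Re}\Theta(x)}}{\pi\sqrt{2\pi c}}\;e^{-2\pi^2p(x)\sqrt c}.$$
*Moreover, with the infimum taken over all smooth approximants near $c_0$, and the supremum over real $c$,*
$$\lim_{c_0\to\infty}\ \inf_\Phi\ \sup_{|c-c_0|\le c_0^{2/3}}\frac{|\mathcal N_c(x)-\Phi(c)|}{\mathcal A_c(x)}=1.\tag{5.3}$$

As a check, formally removing the offdiagonal entries amounts to setting $\gamma\equiv0$ and $\omega=x$ in $I_{t_1}$. The oscillation becomes $e^{-x^2/2}\sin(2\pi\lambda)/(\pi\sqrt{2\pi c})$, with $\lambda=c+x\sqrt c$. This is the first harmonic of Esseen's sawtooth correction [13] for the Poisson degree distribution. The offdiagonal entries damp this harmonic by a factor of order $e^{-2\pi^2p(x)\sqrt c}$.

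The effect is much larger than any atom of the spectrum in this range of $x$. Indeed, $|S(x+i\eta_c)|\le C$ bounds the mass of an atom by $Ce^{-\beta c/4}$.

## 6 Weighted graph Laplacians

### 6.1 Selecting a dominant revival

For incommensurate weights, $D$ does not return exactly to zero. Later revivals can be more nearly exact but are also more strongly damped, so several terms of (4.6) may compete. We must show that they do not always cancel.

Say that the weights have *recurrence exponent* $a\in(0,\infty)$ if
$$\min_{1/W\le\rho\le U}D(\rho)=U^{-a+o(1)}\qquad(U\to\infty).\tag{6.1}$$
Splitting the minimum (1.3) at $U=c^{1/(2+2a)}$ gives
$$\mathcal E(c,x)=c^{\alpha+o(1)},\qquad\alpha=\frac12+\frac1{2(1+a)}.\tag{6.2}$$
In particular, $\theta$ decays as a power of $c$.

The function $\sqrt{2D(\rho)}=\langle|e^{i\rho w}-1|^2\rangle^{1/2}$ is even and subadditive. If $\sqrt c\,\rho$ is a revival, or the distance between two revivals, it follows that $D(\rho)\le4M\theta^2$, while $\rho\ge\kappa$. Under (6.1), $D$ has no positive zeros. Hence $\rho\to\infty$, and (6.1) gives
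$$\sqrt c\,\rho\ge c^{1/2+(1-\alpha)/a-o(1)}=Ec^{-o(1)}.$$
This proves (4.5), and shows that there are only $c^{o(1)}$ revivals.

Fix an interval $J\subset[-R,R]$ of positive length. On its middle half, $p$ takes a whole interval of values. For two distinct revivals, $V(t_*)-V(t_*')$ is an affine function of $p$ whose slope has modulus at least $Ec^{-o(1)}$. There are $c^{o(1)}$ such functions. We can therefore choose $x_c$ in the middle half of $J$ with $p(x_c)$ at distance at least $c^{-o(1)}$ from all their zeros.

Let $t_*=\sqrt c\,\rho_*$ be the revival with the smallest $V$ at $x_c$. At every other revival, $V$ is larger by a factor of at least $1+c^{-o(1)}$. The same holds at positive local minima that are not revivals, since there $V>ME\ge4\mathcal E$.

This margin survives a change of $x$ by $c^{-1/4}$, or of $c$ by $c^\nu$ with $\nu<1$. Indeed, such a change multiplies each value $cD(\rho)+\pi p\sqrt c\,\rho$ by $1+O(c^{-1/4}+c^{\nu-1})$. Since $Ec^{-o(1)}\gg\theta E$, throughout this neighborhood (4.6) reduces to one term:
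$$\mathcal R_c(x)=-e^{-(1+o(1))\mathcal E(c,x)}\big[\cos(\operatorname{Im}\Psi-\arg\omega')+o(1)\big].\tag{6.3}$$

At fixed $c$, we have $\partial_x\operatorname{Im}\Psi\ge t_*/3\ge\kappa\sqrt c$ and $|\arg\omega'|<\pi/2$. The cosine thus takes both values $\pm1$ within distance $c^{-1/4}$ of $x_c$.

At fixed $x=x_{c_0}$, (4.4) shows that the phase is continuous in $c$ and equals
$$c\big(\rho_*\langle w\rangle-\langle\sin\rho_*w\rangle\big)+O(E).$$
Take $\ell=c_0^\nu$ with $\alpha<\nu<1$, so that $E=o(\ell)$. Since $\rho_*\to\infty$, the phase changes by much more than $\ell$ across $|c-c_0|\le\ell$, provided $\langle w\rangle\ne0$. We can then apply (4.7) at alternating extrema of the cosine. This establishes the following.

**Theorem 3.** *Let the weights satisfy (1.1) and (6.1), and let $J\subset[-R,R]$ be an interval of positive length.*

*(i) Uniformly for $|x|\le R$, we have $\mathcal E(c,x)=c^{\alpha+o(1)}$ and $|\mathcal R_c(x)|\le e^{-(1-o(1))\mathcal E(c,x)}$.*

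*(ii) For every large $c$, there are points $x_\pm\in J$ with*
$$\pm\mathcal R_c(x_\pm)=e^{-(1+o(1))\mathcal E(c,x_\pm)}.$$

*(iii) Suppose also that $\langle w\rangle\ne0$, and fix $\alpha<\nu<1$. For every large $c_0$, there is $x\in J$ such that every smooth approximant near $c_0$ satisfies*
$$\sup_{|c-c_0|\le c_0^\nu}|\mathcal N_c(x)-\Phi(c)|\ge e^{-(1+o(1))\mathcal E(c_0,x)}.$$

### 6.2 Finitely many weights

Let $w$ take $k\ge2$ positive values $v_1,\dots,v_k$, each with positive probability, and put $\xi_j=v_j/v_1$. For an integer $d\ge1$, let
$$\chi(d)=\max_j\operatorname{dist}(d\xi_j,\mathbb Z).$$
Then $D(2\pi d/v_1)\le C\chi(d)^2$. Conversely, if $d$ is the integer nearest to $\rho v_1/2\pi$, then $\chi(d)^2\le CD(\rho)$.

Dirichlet's theorem provides $d\le U$ with $\chi(d)\le CU^{-1/(k-1)}$. The reverse bound $\chi(d)\ge d^{-1/(k-1)-o(1)}$ holds for Lebesgue almost every $(\xi_2,\dots,\xi_k)$, by the Borel–Cantelli lemma. By Schmidt's theorem [18], it also holds whenever $1,\xi_2,\dots,\xi_k$ are algebraic and linearly independent over $\mathbb Q$.

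In both cases $a=2/(k-1)$, and Theorem 3 gives the accuracy limit
$$\exp\big(-c^{\,k/(k+1)+o(1)}\big).$$
For example, two weights in the ratio $1:\sqrt2$ give the exponent $2/3$, and three in the ratio $1:\sqrt2:\sqrt3$ give $3/4$.

### 6.3 An interpolating family

Given $a>0$, let $w=2^{-j}W$ with probability $(1-2^{-a})2^{-aj}$ for $j=0,1,2,\dots$, and fix $W$ by $\langle w^2\rangle=1$.

At $\rho=2^n\cdot2\pi/W$, only the values $j>n$ contribute to $D$, so $D(\rho)\le C\rho^{-a}$. For any $\rho\ge\pi/W$, some $j$ has $2^{-j}W\rho\in[\pi/2,\pi]$, and this value alone gives $D(\rho)\ge\kappa\rho^{-a}$.

The recurrence exponent is therefore $a$. As $a$ ranges over $(0,\infty)$, the accuracy limit $\exp(-c^{\alpha+o(1)})$ of Theorem 3 takes every exponent $1/2<\alpha<1$.

## 7 Outlook

The expansion initiated in [1] can be carried to all orders, and for ordinary Laplacians at bounded $x$ its ultimate accuracy is given by (5.3). The limiting curve does not depend on the weights, and its first correction depends only on their third moment. The accuracy limit, by contrast, distinguishes weights in the ratio $1:\sqrt2$ from equal weights.

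Several questions remain. Under Cramér's condition we have only the upper bound $e^{-\kappa c}$, and we have not decided whether the coefficient bound (3.5) is sharp. The compactness argument of section 2.3 gives no explicit threshold for $c$, so it would be useful to compare (5.2) with numerical solutions of the kind developed in [10]. Finally, we have not treated the normalized Laplacian of [1], whose sharp spectral edges call for a separate analysis.

## References

[1] P. Akara-pipattana and O. Evnin, *Random matrices with row constraints and eigenvalue distributions of graph Laplacians*, arXiv:2212.06499.

[2] O. Khorunzhy, M. Shcherbina and V. Vengerovsky, *Eigenvalue distribution of large weighted random graphs*, J. Math. Phys. 45 (2004) 1648.

[3] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, Random Struct. Alg. 37 (2010) 332.

[4] A. Campbell and S. O'Rourke, *Spectrum of Lévy–Khintchine random Laplacian matrices*, arXiv:2210.07927.

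[5] Y. V. Fyodorov, *Spectral properties of random reactance networks and random matrix pencils*, J. Phys. A 32 (1999) 7429.

[6] W. Bryc, A. Dembo and T. Jiang, *Spectral measure of large random Hankel, Markov and Toeplitz matrices*, Ann. Probab. 34 (2006) 1.

[7] T. Jiang, *Empirical distributions of Laplacian matrices of large dilute random graphs*, Random Matrices Theory Appl. 1 (2012) 1250004.

[8] J. Huang and B. Landon, *Spectral statistics of sparse Erdős–Rényi graph Laplacians*, Ann. Inst. H. Poincaré Probab. Stat. 56 (2020) 120, arXiv:1510.06390.

[9] A. J. Bray and G. J. Rodgers, *Diffusion in a sparsely connected space: a model for glassy relaxation*, Phys. Rev. B 38 (1988) 11461.

[10] P. Akara-pipattana and O. Evnin, *Hammerstein equations for sparse random matrices*, arXiv:2410.00355.

[11] N. Enriquez and L. Ménard, *Spectra of large diluted but bushy random graphs*, Random Struct. Alg. 49 (2016) 160.

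[12] A. Arras and C. Bordenave, *Existence of absolutely continuous spectrum for Galton–Watson random trees*, arXiv:2105.10177.

[13] C.-G. Esseen, *Fourier analysis of distribution functions*, Acta Math. 77 (1945) 1.

[14] D. Dolgopyat and K. Fernando, *An error term in the central limit theorem for sums of discrete random variables*, Int. Math. Res. Not. (2023).

[15] A. Delshams, V. Gelfreich, À. Jorba and T. M. Seara, *Exponentially small splitting of separatrices under fast quasiperiodic forcing*, Commun. Math. Phys. 189 (1997) 35.

[16] G. Biroli and R. Monasson, *A single defect approximation for localized states on random lattices*, J. Phys. A 32 (1999) L255.

[17] D. S. Dean, *An approximation scheme for the density of states of the Laplacian on random graphs*, J. Phys. A 35 (2002) L153.

[18] W. M. Schmidt, *Simultaneous approximation to algebraic numbers by rationals*, Acta Math. 125 (1970) 189.
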